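# SHARP COUNTS FOR CRITICAL SETS IN ONE-PARAMETER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Jongen, Jonker and Twilt showed that every one-parameter family of optimization problems of class $C^3$ can be approximated by families whose generalized critical points fall into five types. We determine how complicated such an approximation has to be. Let the data be bounded in $C^r$ on a cube, with $r\ge3$ an integer, and allow a perturbation of size $\varepsilon$ in any of the norms $C^2,\dots,C^r$. For fixed numbers of variables and constraints we find the exact worst-case order in $\varepsilon$ of the length of the critical set and of the number of points of each degenerate type. With $n$ variables and $m<n$ equality constraints, for example, the number of Type 3 points has order $\varepsilon^{-\alpha}$, where $\alpha=m/r+(n-m)/(r-1)+1/(r-2)$. Random quadratic perturbations achieve all the upper bounds, and the lower bounds hold against every perturbation. Without equality constraints, the worst case for Types 2 and 3 can be forced on every Kuhn–Tucker arc that crosses the cube. For unconstrained data with merely Hölder continuous second derivatives, infinitely many degenerate points can remain after every small $C^3$ perturbation.

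*Key words:* Parametric Optimization, Generalized Critical Point, Quantitative Genericity, Turning Point, Kuhn–Tucker Set, Semialgebraic Set.

## 1. Introduction

Fix integers $0\le m<n$, $s\ge0$ and $r\ge3$. A map $F=(f,h_1,\dots,h_m,g_1,\dots,g_s)$ of class $C^3$ on $\mathbb R^{n+1}$ defines the problems

$$\mathcal P(t):\qquad \min_x f(x,t)\quad\text{subject to}\quad h_i(x,t)=0,\ \ g_j(x,t)\ge0. \tag{1}$$

We write $z=(x,t)$ and $z_{n+1}=t$, and number the components of $F$ as $F_0=f,F_1,\dots,F_{m+s}$. Equality constraints always count as active.

A feasible point $z$ is a *generalized critical point* if the $x$-gradients of $f$ and of the active constraints are linearly dependent. These points form the set $\Sigma(F)$. Jongen, Jonker and Twilt [6] define five types of such points and the class $\mathcal F$ of families in which no others occur. This class is open and dense in the strong $C^3$-topology. For $F\in\mathcal F$, the set $\Sigma(F)$ is a locally finite graph. Its points of Type 1 form $C^2$ curves, and its remaining points are isolated.

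We need only the following consequence of the definitions in [6, Section 3]. Call a feasible point *regular* if the $x$-gradients of the active constraints are independent. If $F\in\mathcal F$, then a point of $\Sigma(F)$ with $q$ active constraints is

- of Type 2 iff it is regular and the multiplier of an active inequality vanishes;
- of Type 3 iff it is regular and the Hessian of the Lagrange function is singular on the tangent space of the active constraints;
- of Type 4 iff it is not regular and $q\le n$;
- of Type 5 iff $q=n+1$;
- of Type 1 in all other cases.

Pathfollowing methods trace the curves of Type 1 and take a special step at each of the other points [4]. The density of $\mathcal F$ justifies assuming that only these steps occur, but it says nothing about how many there are. We therefore ask: if $F$ may be changed by $\varepsilon$ in order to reach $\mathcal F$, how short can $\Sigma$ be made, and how few points of each type can be left?

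We answer this up to constant factors. A type is described by equations on the values, the gradients and the Hessians of the data. It turns out that each equation on derivatives of order $j$ contributes a factor $\varepsilon^{-1/(r-j)}$. Three different length scales thus enter, both in the upper bound and in the extremal examples.

Our question is modelled on work of Murdza and Nguyen. They ask how small the preimage of a submanifold can be made by a $C^0$-perturbation of a continuous map [8, 9], and how small the rank-deficiency set can be made by a $C^1$-perturbation of a $C^1$ map [10]. Zeros that survive small perturbations are also counted by the coarse Bézout theorem of [2]. Semialgebraic jet conditions for polynomial maps of large degree are studied in [7]. Our upper bound uses Yomdin's method of replacing a function by Taylor polynomials on small cubes and then applying semialgebraic estimates [12, 13]. At a single scale this method bounds the number of Type 3 points by a multiple of $\varepsilon^{-(n+1)/(r-2)}$. For unconstrained $C^3$ data that is $\varepsilon^{-(n+1)}$, whereas the true order is $\varepsilon^{-(n/2+1)}$. What we add is a nested covering with one scale for each order of differentiation, together with examples that attain the resulting bounds.

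Section 2 states the results. Section 3 proves the upper bound, by way of an estimate for general semialgebraic conditions. Section 4 gives the lower bounds, one type at a time. Section 5 treats the Kuhn–Tucker subset, and Section 6 treats data that are not of class $C^3$.

## 2. The counting theorems

Let $Q=[-1,1]^{n+1}$. By $\|F\|_k$ we denote the largest absolute value on $Q$ of a partial derivative, of order at most $k$, of a component of $F$. Unless stated otherwise, the positive constants $c,C,\varepsilon_0$ and the constants in $O(\cdot)$ depend only on $n,m,s,r$. They may change from line to line.

**Definition 2.1.** For $G\in\mathcal F$, consider the points of Type $i$ in $Q$ at which exactly $q$ constraints are active. Let $N_{i,q}(G)$ be the length of this set if $i=1$, and its cardinality if $i\ge2$.

The pair $(i,q)$ is *admissible* if $m\le q\le m+s$ and $q$ lies in the range given below. For other pairs $N_{i,q}$ vanishes.

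| Type $i$ | range of $q$ | $(\kappa_0,\kappa_1,\kappa_2)$ |
|---|---|---|
| 1 | $q\le n$ | $(q,\ n-q,\ 0)$ |
| 2 | $m+1\le q\le n$ | $(q,\ n+1-q,\ 0)$ |
| 3 | $q\le n-1$ | $(q,\ n-q,\ 1)$ |
| 4 | $1\le q\le n$ | $(q,\ n+1-q,\ 0)$ |
| 5 | $q=n+1$ | $(n+1,\ 0,\ 0)$ |

The *exponent* of an admissible pair is

$$\alpha(i,q)=\frac{\kappa_0}{r}+\frac{\kappa_1}{r-1}+\frac{\kappa_2}{r-2}. \tag{2}$$

Let $\Pi_\varepsilon$ be the set of polynomial maps $P:\mathbb R^n\to\mathbb R^{1+m+s}$ of degree at most two whose partial derivatives of orders $0,1,2$ at the origin lie in $[-\varepsilon,\varepsilon]$. We give this cube the uniform distribution.

**Theorem 2.1** (Upper bound). *Let $F$ be of class $C^r$ with $\|F\|_r\le1$, and let $0<\varepsilon\le1$. Then $F+P\in\mathcal F$ for almost all $P\in\Pi_\varepsilon$, and for each admissible pair the mean of $N_{i,q}(F+P)$ is at most $C\varepsilon^{-\alpha(i,q)}$. In particular, some $G\in\mathcal F$ with $\|G-F\|_r\le\varepsilon$ satisfies*

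$$N_{i,q}(G)\le C\varepsilon^{-\alpha(i,q)}\quad\text{for all admissible }(i,q).$$

The assertion that $F+P\in\mathcal F$ almost surely is due to Rückmann and Tammer [11]. For $i=1$ the mean may be read as an upper integral.

**Theorem 2.2** (Lower bound).

a. *For each $0<\varepsilon\le\varepsilon_0$ there is an $F$ of class $C^\infty$ with $\|F\|_r\le1$ such that every $G\in\mathcal F$ with $\|G-F\|_2\le\varepsilon$ satisfies*
$$N_{i,q}(G)\ge c\,\varepsilon^{-\alpha(i,q)}\quad\text{for all admissible }(i,q).$$

b. *There is a single $F$ of class $C^r$ with $\|F\|_r\le1$ for which the same holds for all $0<\varepsilon\le\varepsilon_0$, with the lower bound $c\,\varepsilon^{-\alpha(i,q)}|\log\varepsilon|^{-C}$.*

So in the worst case an arbitrary $C^2$-small perturbation does no better than a random quadratic one. For each type the smallest admissible $q$ gives the largest exponent. With $\lambda=m/r+(n-m)/(r-1)$, the exponents of the total counts are as follows.

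| quantity | exponent | condition |
|---|---|---|
| length of $\Sigma\cap Q$ | $\lambda$ | |
| Type 2 | $\lambda+1/r$ | $s\ge1$ |
| Type 3 | $\lambda+1/(r-2)$ | |
| Type 4 | $\lambda+1/(r-1)$ | $m\ge1$ |
| Type 4 | $\lambda+1/r$ | $m=0$, $s\ge1$ |
| Type 5 | $(n+1)/r$ | $m+s\ge n+1$ |

The points counted so far could lie on small components that a continuation method never visits. The next theorem shows that they can also be unavoidable. A *Kuhn–Tucker arc* is an arc in $Q$ that consists of Kuhn–Tucker points and joins the face $t=-1$ to the face $t=1$.

**Theorem 2.3.** *Let $m=0$. Let $(i,q)=(3,0)$, or let $s\ge1$ and $(i,q)=(2,1)$. For each $0<\varepsilon\le\varepsilon_0$ there is an $F$ of class $C^\infty$ with $\|F\|_r\le1$ such that, for every $G\in\mathcal F$ with $\|G-F\|_2\le\varepsilon$:*

a. *all feasible points in $Q$ are regular, and a Kuhn–Tucker arc exists;*

b. *every Kuhn–Tucker arc contains at least $c\,\varepsilon^{-\alpha(i,q)}$ points of Type $i$.*

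*In the case $(3,0)$, every Kuhn–Tucker arc also has length at least $c\,\varepsilon^{-\alpha(1,0)}$.*

All exponents are finite at $r=3$. Just below this smoothness no finite bound exists.

**Theorem 2.4.** *Let $m=s=0$. There is a $C^2$ function $f$, whose second derivatives are Hölder continuous on $Q$ with every exponent less than one, such that $f+P$ has infinitely many degenerate critical points in $Q$ for every $C^3$ function $P(x,t)$ with $\|P\|_2\le\varepsilon_0$.*

## 3. The upper bound

In this section we use maximum norms, and $\mathcal H^k$ denotes Hausdorff measure. Two known facts are needed.

**(S)** Let $Y$ be a semialgebraic subset of a fixed cube, of dimension at most $k$, described by a bounded number of polynomial equations and inequalities of bounded degree. For $0<\rho\le1$ it can be covered by $C\rho^{-k}$ cubes of side $\rho$, with $C$ independent of the coefficients of the polynomials. In particular $\mathcal H^k(Y)\le C$. See [13, Chapter 5].

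**(L)** If $\phi$ is a Lipschitz map into $\mathbb R^k$ and $Y$ is a Borel set, then $\int\#(Y\cap\phi^{-1}(b))\,db\le C\,(\operatorname{Lip}\phi)^k\,\mathcal H^k(Y)$. See [3, 2.10.11].

Preimages of semialgebraic sets under continuous maps on a cube or a Euclidean space are $\sigma$-compact, and so are their projections. Hence the counting functions and exceptional sets below are measurable.

### 3.1. A mean value estimate with several scales

Let $E=E_0\times\dots\times E_\ell$, where $E_j=\mathbb R^{\nu_j}$, and put $\nu=\sum\nu_j$. Let $W\subset E$ be semialgebraic, and let $W_j$ be its projection to $E_0\times\dots\times E_j$. Suppose that $\kappa_0,\dots,\kappa_\ell$ are nonnegative integers with sum $d$ and that

$$\operatorname{codim}W_j\ge\kappa_0+\dots+\kappa_j,\qquad j=0,\dots,\ell. \tag{3}$$

**Theorem 3.1.** *Let $K=[-1,1]^d$, and let $r_0\ge\dots\ge r_\ell\ge1$ be integers. Let $u=(u_0,\dots,u_\ell):K\to E$, where the derivatives of $u_j$ of order $r_j-1$ are $\Lambda$-Lipschitz. Let $S:K\to GL(E)$ be $\Lambda$-Lipschitz, with $|S|,|S^{-1}|\le\Lambda$. Then, for $0<\varepsilon\le1$,*

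$$\int_{[-1,1]^\nu}\#\{y\in K\mid u(y)+\varepsilon S(y)a\in W\}\,da\ \le\ C\,\varepsilon^{-\sum_j\kappa_j/r_j}, \tag{4}$$

*where $C$ depends only on $W$, $\Lambda$, the dimensions and the $r_j$.*

**Proof.** Put $\delta_j=\varepsilon^{1/r_j}$, so that $1\ge\delta_0\ge\dots\ge\delta_\ell$. Define

$$X=\{(y,v)\in K\times E\mid |v|\le\Lambda,\ u(y)+\varepsilon v\in W\},\qquad \pi(y,v)=S(y)^{-1}v.$$

The integrand in (4) is at most $\#(X\cap\pi^{-1}(a))$. We cover $X$ by successively finer pieces and estimate the contribution of each piece of the last level.

A *piece of level $j$* consists of a nonempty set $Z\subset X$, a box $B\subset K$ with sides at most $\delta_j$, and polynomial maps $p_0,\dots,p_j$ of degree less than $r_0$. With $R_i=(u_i-p_i)/\varepsilon$, we require for $i\le j$:

A1. $R_i$ is $(C/\delta_i)$-Lipschitz on $B$.

A2. If $(y,v)\in Z$, then $y\in B$ and $|v_i+R_i(y)|\le C\delta_j/\delta_i$.

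If $p_j$ is the Taylor polynomial of $u_j$ of degree $r_j-1$ at a point of $B$, then $R_j$ is bounded by $C$ and is $(C/\delta_j)$-Lipschitz on $B$, because $\varepsilon=\delta_j^{r_j}$. This choice therefore meets both requirements for $i=j$. In particular, $X$ is covered by $C\delta_0^{-d}$ pieces of level 0.

Given a piece of level $j$, fix $y_B\in B$ and define $\Phi(y,v)=(\eta,w_0,\dots,w_j)$ by

$$\eta=\frac{y-y_B}{\delta_j},\qquad w_i=\frac{\delta_i}{\delta_j}\bigl(v_i+R_i(y)\bigr). \tag{5}$$

We have $u_i+\varepsilon v_i=p_i+\varepsilon(v_i+R_i)$. Hence $\Phi(Z)$ is contained in

$$Y=\Bigl\{(\eta,w)\ \Big|\ |\eta|,|w|\le C,\ \ \bigl(p_i(y_B+\delta_j\eta)+\varepsilon\tfrac{\delta_j}{\delta_i}w_i\bigr)_{i\le j}\in W_j\Bigr\}.$$

This set is described by a bounded number of polynomials of bounded degree. A polynomial automorphism carries it into $\mathbb R^d\times W_j$, so (3) gives

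$$\dim Y\le d_j:=d+\sum_{i\le j}(\nu_i-\kappa_i).$$

Note that $d_\ell=\nu$.

Let $j<\ell$ and $\rho=\delta_{j+1}/\delta_j$. By (S), cover $Y$ with $C\rho^{-d_j}$ cubes of side $\rho$. Take one such cube, with centre $(\eta^*,w^*)$, and let $Z'$ be the part of $Z$ that $\Phi$ maps into it. On $Z'$ the point $y$ lies in a box $B'\subset B$ with sides at most $\delta_{j+1}$. For $i\le j$, add the constant $\varepsilon(\delta_j/\delta_i)w_i^*$ to $p_i$. This preserves A1, and on $Z'$ the new remainder satisfies

$$|v_i+R_i(y)|=\frac{\delta_j}{\delta_i}|w_i-w_i^*|\le\frac{\delta_{j+1}}{\delta_i}.$$

With a Taylor polynomial as $p_{j+1}$, each nonempty $Z'$ becomes a piece of level $j+1$. It follows that $X$ is covered by at most

$$C\delta_0^{-d}\prod_{j<\ell}\Bigl(\frac{\delta_j}{\delta_{j+1}}\Bigr)^{d_j}=C\,\delta_\ell^{-\nu}\prod_{j\le\ell}\delta_j^{\nu_j-\kappa_j} \tag{6}$$

pieces of level $\ell$.

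On a piece of level $\ell$ the map $\Phi$ is injective, so we may regard $y$ and $v$ as functions on $\Phi(Z)$. By (5) and A1, the component $v_i$ is $(C\delta_\ell/\delta_i)$-Lipschitz. Write

$$S(y_B)\,\pi(y,v)=v+\bigl(S(y_B)S(y)^{-1}-I\bigr)v.$$

The matrix in parentheses has norm $O(\delta_\ell)$ and Lipschitz constant $O(\delta_\ell)$ in $\eta$. So the last term is $C\delta_\ell$-Lipschitz.

Let $D$ act on $E_i$ as multiplication by $\delta_i/\delta_\ell$. Since $\delta_i\le1$, the map $DS(y_B)\,\pi\circ\Phi^{-1}$ is $C$-Lipschitz on $\Phi(Z)$. Extend it componentwise to a $C$-Lipschitz map on $Y$. Now (L), the bound $\mathcal H^\nu(Y)\le C$ and the substitution $b=DS(y_B)a$ show that the piece contributes at most

$$\frac{C}{\det D}=C\,\delta_\ell^{\nu}\prod_{j\le\ell}\delta_j^{-\nu_j} \tag{7}$$

to the integral. The product of (6) and (7) is $C\prod_j\delta_j^{-\kappa_j}$. □

### 3.2. Proof of Theorem 2.1

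The theorem of [11] states that a $C^3$ family belongs to $\mathcal F$ after almost every perturbation that adds a linear and a quadratic form in $x$ to $f$ and an affine function of $x$ to each constraint. Apply it for each fixed value of the remaining coefficients of $P$. Fubini's theorem then gives $F+P\in\mathcal F$ for almost all $P$.

For $j=0,1,2$, let $u_j$ be the list of the $x$-derivatives of $F$ of order $j$, indexed by multi-indices, and put $r_j=r-j$. If the corresponding list for $P$ at the origin is $\varepsilon a$, then at $x$ it is $\varepsilon S(x)a$. The matrix $S(x)$ is polynomial in $x$, and its inverse is $S(-x)$.

Fix a set $A$ of $q$ constraint indices that includes all equality constraints. Define $W$ by requiring that the values of the constraints in $A$ vanish, together with the following condition.

- Type 1: the gradients of the objective and of the constraints in $A$ are dependent.
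- Type 2: for some inequality index $k\in A$, the gradients of the objective and of the constraints in $A\setminus\{k\}$ are dependent.
- Type 3: the gradients of the constraints in $A$ are independent, the gradient of the objective lies in their span, and the restricted Hessian of the Lagrange function is singular.
- Type 4: the gradients of the constraints in $A$ are dependent.
- Type 5: no further condition.

These sets are semialgebraic. Linear dependence of $p\le n+1$ vectors in $\mathbb R^n$ has codimension $n+1-p$. For Type 3 the tangent space has dimension $n-q\ge1$, so for fixed gradients the singularity condition is a nontrivial polynomial equation on the Hessians. Thus (3) holds with the numbers $\kappa_j$ of Section 2.

A point of $\Sigma(F+P)$ of Type $i$ with active set $A$ satisfies $u(z)+\varepsilon S(x)a\in W$. For $i\ge2$ we have $\sum\kappa_j=n+1$. Apply Theorem 3.1 with $K=Q$ and sum over $A$.

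For $i=1$ we have $\sum\kappa_j=n$. Apply Theorem 3.1 on each slice $Q\cap\{z_k=\tau\}$, where its constant does not depend on $\tau$. A Borel subset $\Gamma\subset Q$ of a one-dimensional $C^1$ manifold has length at most

$$\sum_{k=1}^{n+1}\int_{-1}^1\#(\Gamma\cap\{z_k=\tau\})\,d\tau,$$

so Fubini's theorem gives the bound on the mean length.

Finally, $\|P\|_r\le C\varepsilon$ for $P\in\Pi_\varepsilon$. The last assertion follows from Markov's inequality, applied to the finitely many admissible pairs with $\varepsilon/C$ in place of $\varepsilon$. □

## 4. Lower bounds for the five types

From now on $\varepsilon$ is small and

$$\delta_j=\varepsilon^{1/(r-j)},\qquad j=0,1,2.$$

Then $\delta_0$, $\delta_1/\delta_0$ and $\delta_2/\delta_1$ tend to zero with $\varepsilon$, and $\varepsilon^{-\alpha(i,q)}=\prod_j\delta_j^{-\kappa_j}$.

**Proposition 4.1.** *There is a constant $\theta>0$ with the following property. For each admissible $(i,q)$ and each $0<\varepsilon\le\varepsilon_0$ there is a $C^\infty$ family $F^\varepsilon_{i,q}$ such that:*

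a. *its derivatives of order $k\le r$ are bounded on $\mathbb R^{n+1}$ by $C\delta_0^{r-k}$;*

b. *if $B\subset Q$ is a cube of side $\rho\ge8\delta_0$, and $G\in\mathcal F$ is within $\theta\varepsilon$ of $F^\varepsilon_{i,q}$ in the $C^2$-norm on $B$, then $N_{i,q}(G)\ge c\rho^{n+1}\varepsilon^{-\alpha(i,q)}$.*

The proof occupies Sections 4.1–4.5, which share the following preparations.

Choose a $4$-periodic $C^\infty$ function $\sigma$ with $\sigma(u)=u$ on $[-1,1]$. For $k=1,\dots,n+1$ put

$$\xi_k=\sigma(z_k/\delta_0),\qquad\eta_k=\sigma(z_k/\delta_1),\qquad\zeta_k=\sigma(z_k/\delta_2).$$

Every component of our examples is a sum of terms of the form $\delta_j^r$ times a fixed smooth periodic function of $z/\delta_j$. This gives assertion a. We always put $F_k\equiv\varepsilon=\delta_0^r$ for $k>q$. These components are inequality constraints, and they remain inactive for $G$ on $B$ because we take $\theta<1$.

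A *$j$-interval* is an interval $\delta_j[4l-1,4l+1]$ with $l\in\mathbb Z$. As $z_k$ runs through a 0-, 1- or 2-interval, the *normalized coordinate* $\xi_k$, $\eta_k$ or $\zeta_k$, respectively, runs affinely from $-1$ to $1$. An edge of $B$ contains at least $c\rho/\delta_j$ disjoint $j$-intervals. For $j=1,2$ this remains true if we count only those contained in a $(j-1)$-interval.

We locate points by the Poincaré–Miranda theorem, in this form.

**(M)** On a product of such intervals, let one continuous function be given for each factor, differing from the normalized coordinate of that factor by less than $1$. Then these functions have a common zero.

We write $\phi\approx\psi$ if $\phi-\psi=O(\theta+\delta_0)$. The constants $\theta$ and $\varepsilon_0$ are chosen so that all such errors are below $1/4$.

Finally we eliminate multipliers. Suppose that $p\le n$, and that for $k=1,\dots,p$ we have $F_k=\varepsilon\xi_k$ and $x_k$ lies in a 0-interval. With $e_k$ the $k$th unit vector,

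$$D_xG_k=\frac{\varepsilon}{\delta_0}\bigl(e_k+O(\delta_0)\bigr),\qquad k=1,\dots,p, \tag{8}$$

so these gradients are independent. Let $\phi$ be a $C^1$ function with $D_x\phi=O(\varepsilon)$. There are unique continuous functions $\lambda_1,\dots,\lambda_p$ for which the first $p$ components of $D_x\phi-\sum\lambda_kD_xG_k$ vanish, and they are $O(\delta_0)$. Denote the other components by $\tilde\partial_k\phi$. Then

$$\tilde\partial_k\phi=\partial_k\phi+O(\varepsilon\delta_0),\qquad p<k\le n. \tag{9}$$

At a common zero of these components, $D_x\phi$ lies in the span of the gradients (8).

### 4.1. Points of Type 1

Put

$$F_k=\varepsilon\xi_k\quad(1\le k\le q),\qquad f=\tfrac12\delta_1^r\sum_{q<k\le n}\eta_k^2.$$

Let $x_1,\dots,x_q$ range over 0-intervals and the other $x_k$ over 1-intervals, and take $p=q$. Then $G_k/\varepsilon\approx\xi_k$ for $1\le k\le q$, and $\tilde\partial_kG_0/\varepsilon\approx\eta_k$ for $q<k\le n$.

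By (M), each such box in $x$-space contains a critical point with $q$ active constraints, for every $t$ in the range of $B$. All but finitely many of these points are of Type 1, so each box contributes length at least $\rho$. There are at least $c\rho^n\delta_0^{-q}\delta_1^{-(n-q)}$ disjoint boxes.

### 4.2. Points of Type 2

Put

$$F_k=\varepsilon\xi_k\quad(1\le k<q),\qquad F_q=\varepsilon\bigl(\xi_{n+1}+\tfrac12\xi_q\bigr),\qquad f=\tfrac12\delta_1^r\sum_{q\le k\le n}\eta_k^2.$$

Let $x_1,\dots,x_{q-1}$ and $t$ range over 0-intervals. Let $x_q,\dots,x_n$ range over 1-intervals, that of $x_q$ being contained in a 0-interval. Take $p=q-1$. Then (M) applies to

$$G_k/\varepsilon\approx\xi_k\ \ (1\le k<q),\qquad \tilde\partial_kG_0/\varepsilon\approx\eta_k\ \ (q\le k\le n),\qquad G_q/\varepsilon\approx\xi_{n+1}+\tfrac12\xi_q.$$

At a common zero, exactly the first $q$ constraints are active. The point is regular by (8) and the relation $D_xG_q=(\varepsilon/2\delta_0)(e_q+O(\delta_0))$. The gradient $D_xG_0$ lies in the span of the first $q-1$ constraint gradients, so the multiplier of $G_q$ is zero. Since $q>m$, the point is of Type 2. There are at least $c\rho^{n+1}\delta_0^{-q}\delta_1^{-(n+1-q)}$ disjoint boxes.

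### 4.3. Points of Type 3

Here all three scales are needed. Put $F_k=\varepsilon\xi_k$ for $1\le k\le q$, and

$$f=\delta_1^r\Bigl(\tfrac12\sum_{q<k<n}\eta_k^2+\eta_n\eta_{n+1}\Bigr)+\tfrac16\delta_2^r\zeta_n^3.$$

Let $x_1,\dots,x_q$ range over 0-intervals, and $x_{q+1},\dots,x_{n-1},t$ over 1-intervals. Let $x_n$ range over a 2-interval contained in a 1-interval. With $p=q$ we have

$$G_k/\varepsilon\approx\xi_k\ \ (1\le k\le q),\qquad\tilde\partial_kG_0/\varepsilon\approx\eta_k\ \ (q<k<n),\qquad\tilde\partial_nG_0/\varepsilon\approx\eta_{n+1}. \tag{10}$$

On the box, $D_x^2F_k=0$ for $1\le k\le q$, and

$$D_x^2f=\varepsilon\operatorname{diag}(0,\dots,0,\delta_1^{-1},\dots,\delta_1^{-1},\zeta_n)$$

with $q$ leading zeros. Hence $H=D_x^2G_0-\sum\lambda_kD_x^2G_k$ equals $D_x^2f+O(\theta\varepsilon)$.

By (8), the common kernel of $D_xG_1,\dots,D_xG_q$ has a continuous basis matrix $V$ whose first $q$ rows are $O(\delta_0)$ and whose last $n-q$ rows form the identity. Therefore

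$$V^{T}HV/\varepsilon=\operatorname{diag}(\delta_1^{-1},\dots,\delta_1^{-1},\zeta_n)+O(\theta).$$

The least eigenvalue of this matrix is continuous and equals $\zeta_n+O(\theta)$. Apply (M) to this eigenvalue and the functions (10). A common zero is a regular critical point with singular restricted Hessian, hence of Type 3. There are at least $c\rho^{n+1}\delta_0^{-q}\delta_1^{-(n-q)}\delta_2^{-1}$ disjoint boxes.

### 4.4. Points of Type 4

Put $f=0$ and

$$F_k=\varepsilon\xi_k\quad(1\le k<q),\qquad F_q=\varepsilon\xi_{n+1}+\tfrac12\delta_1^r\sum_{q\le k\le n}\eta_k^2.$$

Use the boxes of Section 4.2, with $p=q-1$. Since $D_xG_q=O(\varepsilon)$, we may take $\phi=G_q$ in (9). Then (M) applies to

$$G_k/\varepsilon\approx\xi_k\ \ (1\le k<q),\qquad\tilde\partial_kG_q/\varepsilon\approx\eta_k\ \ (q\le k\le n),\qquad G_q/\varepsilon\approx\xi_{n+1}.$$

A common zero is feasible and has $q\le n$ active constraints with dependent gradients. It is therefore of Type 4.

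### 4.5. Points of Type 5

Put $f=0$ and $F_k=\varepsilon\xi_k$ for $1\le k\le n+1$. By (M), each product of $n+1$ 0-intervals in $B$ contains a feasible point with $n+1$ active constraints. Such a point is of Type 5, and there are at least $c\rho^{n+1}\delta_0^{-(n+1)}$ disjoint boxes. This completes the proof of Proposition 4.1. □

### 4.6. Proof of Theorem 2.2

Multiplying a family by a positive constant changes neither $\Sigma$ nor the types.

For part a, choose a fixed cube in $Q$ for each admissible pair, such that the doubled cubes are disjoint. Let $\chi_{i,q}$ be a smooth function equal to one on the cube and supported in its double. Put

$$F=\tau\sum_{i,q}\chi_{i,q}F^{\varepsilon'}_{i,q},\qquad\varepsilon'=\frac{\varepsilon}{\tau\theta}.$$

For a small constant $\tau$ we have $\|F\|_r\le1$. If $\|G-F\|_2\le\varepsilon$, then Proposition 4.1b applies to $G/\tau$ on each cube.

For part b, choose a cube of side $cl^{-2}$ for each admissible pair and each integer $l\ge l_0$, with all doubled cubes disjoint and contained in $Q$. Choose cutoff functions $\chi_{i,q,l}$ as before, with derivatives of order $k\le r$ of size $O(l^{2k})$. Put

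$$F=\tau\sum_{l\ge l_0}\frac1l\sum_{i,q}\chi_{i,q,l}\,F^{2^{-l}}_{i,q}.$$

For large $l_0$ the side $cl^{-2}$ exceeds $8\cdot2^{-l/r}$. By Proposition 4.1a and the product rule, the $l$th term then has $C^r$-norm $O(1/l)$. The supports are disjoint, so the series converges in $C^r$, and $\|F\|_r\le1$ for small $\tau$.

Given a small $\varepsilon$, let $l$ be the largest integer with $\varepsilon\le\tau\theta2^{-l}/l$. Then $l=O(|\log\varepsilon|)$ and $2^l\ge c/(l\varepsilon)$. Proposition 4.1b, applied to $lG/\tau$, gives

$$N_{i,q}(G)\ge c\,l^{-2n-2}\,2^{l\alpha(i,q)}\ge c\,\varepsilon^{-\alpha(i,q)}|\log\varepsilon|^{-2n-2-\alpha(i,q)}.\qquad\square$$

## 5. The Kuhn–Tucker subset

This section proves Theorem 2.3. We couple the variables in a chain, so that one sweep of $x_k$ forces many sweeps of $x_{k-1}$. A similar chaining underlies Nesterov's Chebyshev–Rosenbrock functions; see [5].

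Put

$$\delta=\delta_1,\qquad b=2^{-n-3},\qquad\gamma=b/100,\qquad\theta=\gamma^n/5,$$

$$U(x)=\sum_{k=2}^n\gamma^{k-1}\bigl(x_k^2-x_{k-1}x_k-b\delta\cos(x_k/\delta)\bigr).$$

After rescaling as in Section 4.6, it suffices to construct $F$ with $\|F\|_r\le C$ and to treat all $G\in\mathcal F$ with $\|G-F\|_2\le\theta\varepsilon$. Inequality constraints that are not mentioned are set equal to $1$.

**Example A** (Type 3). Choose a nondecreasing $C^\infty$ function $\varphi$ with

$$\varphi=0\ \text{ on }[-1,1],\qquad\varphi(\pm\pi/2)=\pm\pi/2,\qquad\varphi(u+\pi)=\varphi(u)+\pi.$$

The functions $\sin\varphi$ and $\cos\varphi$ change sign under a shift by $\pi$, so they have $2\pi$-periodic primitives $I_1$ and $I_2$. Put $x_0=t$ and

$$f/\varepsilon=U+x_1^2-x_0x_1+b\delta\bigl(I_1(x_1/\delta)+I_2(x_1/\delta)\sin(t/\delta)\bigr)-4\delta_2^2\cos(x_1/\delta_2).$$

For the perturbed family define $\Phi_k=\partial_kG_0/(\varepsilon\gamma^{k-1})$, $k=1,\dots,n$.

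**Example B** (Type 2). Put $x_0=\cos(t/\delta_0)$ and

$$f/\varepsilon=U+x_1^2-x_0x_1-b\delta\cos(x_1/\delta),\qquad g_1/\varepsilon=2x_1-x_0.$$

On $Q$ we have $\partial_1G_1\ge\varepsilon$, so all feasible points in $Q$ are regular. The function $\mu=\partial_1G_0/\partial_1G_1$ satisfies $|\mu|\le4$. Define

$$\Phi_1=\frac{\min(G_1,\partial_1G_0)}{\varepsilon},\qquad\Phi_k=\frac{\partial_kG_0-\mu\,\partial_kG_1}{\varepsilon\gamma^{k-1}}\quad(2\le k\le n).$$

In both examples $\|F\|_r\le C$, because $\varepsilon\delta_j^j=\delta_j^r$. In both, the Kuhn–Tucker points in $Q$ are exactly the zeros of $\Phi=(\Phi_1,\dots,\Phi_n)$. Differentiation gives

$$\Phi_k=2x_k-x_{k-1}+bw_k+\omega_k,\qquad|\omega_k|\le3\gamma\quad\text{on }Q. \tag{11}$$

Here $w_k=\sin(x_k/\delta)$ for $k\ge2$, and

$$w_1=\begin{cases}\sin\varphi(x_1/\delta)+\cos\varphi(x_1/\delta)\,\sin(t/\delta)&\text{in Example A},\\ \min\bigl(0,\sin(x_1/\delta)\bigr)&\text{in Example B}.\end{cases}$$

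The error $\omega_k$ collects the perturbation, the term $-\gamma x_{k+1}$ if $k<n$, and, for $k=1$ in Example A, the term $4\delta_2\sin(x_1/\delta_2)$. Note that $|bw_k+\omega_k|\le4b$.

**Lemma 5.1.** *In both examples a Kuhn–Tucker arc exists.*

**Proof.** By (11), $\pm\Phi_k\ge1-4b>0$ on the face $x_k=\pm1$. Let $\mathrm{pr}$ be the nearest-point projection onto $[-1,1]^n$. The fixed points of $x\mapsto\mathrm{pr}(x-\Phi(x,t))$ are then exactly the zeros of $\Phi(\cdot,t)$.

Browder's theorem [1] says that the fixed point set of a continuous family of self-maps of a cube, parametrized by a compact interval, has a connected component meeting both ends of the interval. Here this component is a compact connected subset of the locally finite graph $\Sigma(G)$, so it is arcwise connected. □

We say that a coordinate *crosses* an interval on an arc if it stays in the interval and takes the two end values at the two ends of the arc. If the range of a coordinate on an arc contains an interval, then it crosses that interval on some subarc. Subarcs obtained from disjoint intervals are disjoint.

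**Lemma 5.2.** *Let $\Gamma\subset Q$ be an arc of zeros of $\Phi$ on which $x_0$ takes both values $\pm1$. Then $\Gamma$ contains at least $c\delta^{-(n-1)}$ disjoint subarcs on which $x_1$ crosses $[-\gamma,\gamma]$ and $|x_k|\le\gamma$ for $k=1,\dots,n$.*

**Proof.** On $\Gamma$, (11) gives $|x_k-x_{k-1}/2|\le2b$, and hence $|x_n-2^{-n}x_0|\le4b=2^{-n-1}$. So $x_n$ crosses $[-\gamma,\gamma]$ on a subarc.

Suppose that $x_k$ crosses $[-\gamma,\gamma]$ on a subarc, where $k\ge2$. This interval contains at least $c/\delta$ of the disjoint intervals

$$J_l=\delta\,[2\pi l-\pi/2,\ 2\pi l+\pi/2],\qquad l\in\mathbb Z.$$

For each of them choose a further subarc on which $x_k$ crosses $J_l$. At its ends $w_k=-1$ and $w_k=1$. By (11), $|x_{k-1}-bw_k|\le5\gamma$ there. Since $b=100\gamma$, the coordinate $x_{k-1}$ crosses $[-\gamma,\gamma]$ on a smaller subarc.

Apply this step for $k=n,\dots,2$. The subarcs are nested, so the bounds on the earlier coordinates are retained. □

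**Proof of Theorem 2.3.** Part a has been shown. Let $\Gamma$ be any Kuhn–Tucker arc.

*Example B.* The function $x_0=\cos(t/\delta_0)$ takes both values $\pm1$ on each of $c/\delta_0$ disjoint subarcs of $\Gamma$. By Lemma 5.2, the arc $\Gamma$ therefore contains $c\delta_0^{-1}\delta^{-n}$ disjoint subarcs on each of which $x_1$ crosses some $J_l$. On $Q$ we have

$$\bigl|(\partial_1G_0-G_1)/\varepsilon-b\sin(x_1/\delta)\bigr|\le3\gamma,$$

so each of these subarcs contains a point with $\partial_1G_0=G_1$. Since $\Phi_1=0$, both quantities vanish there. The constraint is thus active with multiplier zero, and the point is of Type 2. Finally, $\delta_0^{-1}\delta^{-n}=\varepsilon^{-\alpha(2,1)}$.

*Example A.* Here $w_1=\pm1$ when $x_1$ is an end point of $J_l$, so the step in the proof of Lemma 5.2 also works for $k=1$. We obtain $c\delta^{-n}$ disjoint subarcs on each of which $t$ crosses $[-\gamma,\gamma]$, all $|x_k|$ are at most $\gamma$, and $x_1$ stays in a single $J_l$. This proves the assertion about length.

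Fix one of these subarcs and put $X=x_1/\delta-2\pi l\in[-\pi/2,\pi/2]$. By (11),

$$|w_k|\le6\gamma/b<\tfrac1{10},\qquad k=1,\dots,n. \tag{12}$$

If $\sin(t/\delta)=1$ and $X\ge-1$, then $\varphi(X)\in[0,\pi/2]$ and $w_1\ge1$, contrary to (12). Thus $\sin(t/\delta)=1$ forces $X<-1$. In the same way, $\sin(t/\delta)=-1$ forces $X>1$. Our subarc therefore contains $c/\delta$ disjoint subarcs on which $X$ crosses $[-1,1]$.

On each of the latter, $I_1''$ and $I_2''$ vanish at $x_1/\delta$. So the $(1,1)$ entry of $D_x^2G_0/\varepsilon$ is within $\theta$ of $2+4\cos(x_1/\delta_2)$. By (12), $|\cos(x_k/\delta)|\ge1/2$ for $k\ge2$, so the other diagonal entries have modulus at least $c/\delta$. The off-diagonal entries are $O(1)$. Hence the block with indices $2,\dots,n$ has an inverse of size $O(\delta)$.

For small $\varepsilon$, the Schur complement of this block differs from $2+4\cos(x_1/\delta_2)$ by less than $1$. (For $n=1$, take the $(1,1)$ entry itself.) As $x_1$ crosses an interval of length $2\delta$, the Schur complement vanishes at least $c\delta/\delta_2$ times. Each zero is a point of Type 3. In total, $\Gamma$ contains at least

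$$c\,\delta^{-n}\cdot\delta^{-1}\cdot\frac{\delta}{\delta_2}=c\,\varepsilon^{-\alpha(3,0)}$$

such points. □

## 6. Data below class $C^3$

With $(r_0,r_1,r_2)=(3,2,1)$, Theorem 3.1 requires only Lipschitz continuous second derivatives. For an unconstrained family of that class, almost every quadratic perturbation therefore leaves finitely many degenerate critical points in $Q$. A lacunary series of Weierstrass type shows that Hölder continuity is not enough.

**Proof of Theorem 2.4.** Put

$$w(u)=\frac u4+\sum_{l\ge2}10^{\,l-l^2}\cos\bigl(10^{l^2}u\bigr).$$

For each $\beta<1$ the series $\sum10^{\,l-(1-\beta)l^2}$ converges, so $w$ is $\beta$-Hölder on $[-1,1]$. Moreover $|w|\le1/2$ on this interval, and $\pm w(\pm1)>1/8$. We claim that for every $u_0$,

$$\liminf_{u\to u_0}\frac{w(u)-w(u_0)}{u-u_0}=-\infty. \tag{13}$$

Fix $l$. If $\cos(10^{l^2}u_0)\ge0$, let $u$ be the next minimum point of this cosine to the right of $u_0$. Otherwise let $u$ be its next maximum point to the left. In either case the cosine changes by at least $1$, and $1\le10^{l^2}|u-u_0|\le2\pi$.

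The $l$th term then contributes at most $-10^l/(2\pi)$ to the difference quotient. The earlier terms of the series contribute at most $10^l/9$. The later terms and $u/4$ together contribute at most $2$. Since $2\pi<9$, letting $l\to\infty$ proves (13).

Let $\psi''=w$ with $\psi(0)=\psi'(0)=0$, and define

$$f=\psi(x_1)-tx_1+\tfrac12\sum_{k=2}^nx_k^2.$$

The critical points of $f+P$ are the solutions of

$$t=\psi'(x_1)+\partial_1P,\qquad x_k=-\partial_kP\quad(2\le k\le n).$$

Let $\|P\|_2$ be small. For each $x_1=u\in[-1,1]$, the contraction principle gives a unique solution in $Q$, and this solution is Lipschitz in $u$.

Along the resulting curve, the block of $D_x^2(f+P)$ with indices $2,\dots,n$ is close to the identity. Its Schur complement has the form $w(u)+v(u)$ with $|v|<1/8$. The function $v$ is Lipschitz because $P$ is of class $C^3$. Each zero of $w+v$ gives a degenerate critical point.

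The function $w+v$ is negative at $-1$ and positive at $1$. If it had only finitely many zeros, it would pass from negative to positive values at some zero $u_0$. For $u$ near $u_0$, the difference quotient in (13) would then be at least $-\operatorname{Lip}v$. This contradicts (13). □
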